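# Exact Discretization Order of Generic State Space and Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural operator is defined on functions but evaluated on a grid of $N^d$ points. The known Sobolev bounds on the resulting error give order $s$ for inputs of smoothness $s>d/2$. They give no rate for ReLU when $d\ge3$, and they exclude the untruncated kernels of State Space Neural Operators (SS-NOs). We determine the order attained by generic networks. For Gaussian random field inputs of any smoothness $s>0$ and Lebesgue-almost all weights, a ReLU Fourier Neural Operator (FNO) of any depth and width converges on the standard grid at the rate
$$N^{-d/2-\min(s,\,3/2)}.$$
For activations such as GELU the rate is $N^{-d/2-s}$. We prove that these exponents cannot be improved. They also hold for untruncated SS-NOs implemented with their exact Fourier multiplier, whereas sampling the SS-NO kernel caps the order at one. The main ingredient is a decay estimate for each individual Fourier coefficient of every hidden layer, at finite width.

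## 1 Introduction

Neural operators (Kovachki et al., 2023) are meant to be usable at any resolution, so the distance between a model and its grid implementation is a basic quantity. We measure it in the root mean square norm on the grid. Lanthaler et al. (2025) bounded it by $N^{-s}$ for FNOs (Li et al., 2021) with smooth activations and inputs in $H^s$, $s>d/2$. Bendahi et al. (2026) extended the bound to fractional $s$, to kernels with a frequency cutoff or fast Fourier decay, and to ReLU. For ReLU they obtain orders between $d/2$ and $\min(s,3/2)$, a range that is empty when $d\ge3$. An untruncated SS-NO kernel has jumps and satisfies neither kernel hypothesis.

A Sobolev norm allows all the high-frequency energy of a hidden layer to sit on the few frequencies that alias into the modes seen by the kernel. We show that almost every network spreads this energy out. The gain is a factor $N^{-d/2}$, the inverse square root of the number of grid points. Our contributions are the following.

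- *Spectrum of the hidden layers.* Their Fourier coefficients decay like $|\xi|^{-r}$, where $r=d/2+\min(s,\nu)$. Here $\nu=3/2$ for ReLU and $\nu=\infty$ for analytic activations.
- *Discretization error.* The error has order $r$, with no condition $s>d/2$, no kernel truncation and no randomization of the grid. For smooth inputs in dimension three, ReLU networks converge with order $3$.
- *Sharpness.* We prove matching lower bounds under explicit nondegeneracy conditions. For ReLU they cover every $s>0$ and $d\ge1$.

## 2 Related Work

**Discretization of neural operators.** The closest results are the two bounds above, and we use their error recursion. Aliasing by activations was studied by Fanaskov and Oseledets (2022) and Bartolucci et al. (2023). Dilen et al. (2026) obtain better rates under mixed smoothness by replacing the grid with a rank-1 lattice. Xu et al. (2026) obtain first order for piecewise Lipschitz features in a related architecture, and Mis et al. (2026) prove Hölder stability in the sampling measure. SS-NOs are due to Koren and Lanthaler (2026).

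**Average-case quadrature.** A gain of $d/2$ is classical for integrating a Gaussian field (Stein, 1995; Ritter, 2000). Similar cancellation occurs when counting lattice points in a randomly shifted oval (Kendall, 1948). A hidden layer, however, is a non-Gaussian, nonlocal function of the input, and its kinks lie on possibly rough hypersurfaces with no curvature condition.

**Spectra of ReLU networks.** The power spectrum exponent $d+3$ is known for infinitely wide ReLU networks on the sphere (Bietti and Bach, 2021). Rahaman et al. (2019) computed the strongly anisotropic spectrum of finite piecewise linear networks. Our estimate holds at finite width in every direction, including the rational directions that govern aliasing.

**Tools.** Lemma C.3 is a Sobolev version of the $L^2$ estimate of Agmon and Hörmander (1976). The dimension count in Appendix B adapts a lemma of Coron (1994), used for observers with generic poles by Andrieu and Praly (2006). Lemma C.2 combines the truncation method for large deviations (Nagaev, 1979) with the known link between Gaussian functionals and random walks in frequency (see Lachièze-Rey, 2021).

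## 3 Preliminaries and Generic Networks

### 3.1 Definitions and Notation

Write $e(u)=e^{2\pi iu}$ and $\langle u\rangle=1+|u|$, and let $\mathbf e_j$ be the standard basis vectors. Matrices carry the Frobenius norm. On the grid $\mathbb T^d_N=N^{-1}\mathbb Z^d/\mathbb Z^d$ we set
$$\|g\|_N^2=N^{-d}\sum_x|g(x)|^2,\qquad \widehat g_N(\xi)=N^{-d}\sum_xg(x)e(-\xi\cdot x).$$

**Definition 3.1 (Neural operator).** For $0\le t<T$,
$$v_{t+1}=\sigma(z_t),\qquad z_t=W_tv_t+C_t\phi_t+b_t,\qquad \phi_t=\kappa_t*v_t .$$
The convolution is over $\mathbb T^d$. The layer kernel is $C_t\kappa_t$. We call $\phi_t$ the *state* and the matrix $C_t$ the *read-out*. Widths are arbitrary. An affine lifting is absorbed in $v_0$, and we omit the projection, which does not affect the upper bounds if it is Lipschitz.

**Definition 3.2 (Kernels).** For an *FNO* with $K\ge1$ modes, the rows of $\kappa_t(y)$ are $\cos(2\pi\xi\cdot y)\mathbf e_i^\top$ and $\sin(2\pi\xi\cdot y)\mathbf e_i^\top$ for $|\xi|_\infty\le K$. For an *SS-NO* with $K$ poles, the rows are
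$$\sum_{j=1}^d\mathbf 1_{\{\pm y_j\ge0\}}\,c_{l,j}\,e^{-\rho_{l,j}|y_j|}\cos(\omega_{l,j}y_j)\,B_{l,\pm}^\top,\qquad 1\le l\le K,$$
where $y\in[-\frac12,\frac12)^d$ and $\rho_{l,j}\ge0$. Each layer has its own parameters.

The second kernel is the real part of the sum-form of Bendahi et al. (2026). In both cases,
$$|\widehat\kappa_t(\xi)|=O(\langle\xi\rangle^{-1}),\quad\text{and }\widehat\kappa_t\text{ is supported on a fixed finite set or on the coordinate axes.}\tag{1}$$

**Definition 3.3 (Discretization).** The grid network $v_t^N$ starts from the samples of $v_0$ and replaces $*$ by one of two rules:
$$\kappa*_Ng\,(x)=\sum_{|\xi|_\infty<N/2}\widehat\kappa(\xi)\widehat g_N(\xi)e(\xi\cdot x)\qquad\text{(spectral rule)},$$
$$\kappa*_Ng\,(x)=N^{-d}\sum_{y\in\mathbb T_N^d}\kappa(x-y)g(y)\qquad\text{(sampled rule)}.$$
The error on the grid is $\mathcal E_t=v^N_t-v_t$.

Both rules are computed by FFT. For FNOs they coincide once $N>2K$.

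### 3.2 Generic Networks

The following assumptions hold throughout.

**(A1) Activation.** One of the following holds.

- $\sigma(u)=\alpha_0u+\max(u,0)^k$, with $\alpha_0\ge0$ and an integer $k\ge1$. We put $\nu=k+\frac12$. This includes ReLU and, up to scaling, LeakyReLU.
- $\sigma$ is real-analytic with limits $-\infty\le\sigma(-\infty)<\sigma(+\infty)\le\infty$. We put $\nu=\infty$. This includes GELU, SiLU and tanh.

**(A2) Input.** We have $v_0=m+Ua$, where $m$ is a fixed or random $C^\infty$ function and $U$ is a fixed matrix. The components of $a$ are independent centered stationary Gaussian fields with
$$\mathbb E|\widehat a_i(\xi)|^2\asymp|\xi|^{-d-2s}\quad(\xi\ne0),\qquad s>0 .$$
We require $\widehat v_0(\mathbf e_j)\neq0$ almost surely for each $j$, which is automatic if $U\ne0$ and $m$ is independent of $a$. Taking $U=0$ covers a deterministic smooth input, with $s$ arbitrary.

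**(A3) Parameters.** The vector $\theta$ of all parameters is independent of the input and has a Lebesgue density. For SS-NOs, $K>2d/\min(s,1)$.

Assumption (A3) covers any trained model after an arbitrarily small Gaussian perturbation of its parameters. We set
$$\gamma=\min(s,\nu),\qquad r=\tfrac d2+\gamma .$$
Constants may be large for nearly degenerate networks, so we use a localized form of expectation bounds.

**Definition 3.4 (Generic bound).** For nonnegative random variables $X_\iota$ and numbers $y_\iota$, write $X_\iota\preceq y_\iota$ if there is one almost surely positive random variable $w$ with $\mathbb E[wX_\iota]\le y_\iota$ for all $\iota$.

Equivalently, for every $\delta>0$ there are an event $\Omega_\delta$ of probability at least $1-\delta$ and a constant $C_\delta$ with $\mathbb E[\mathbf 1_{\Omega_\delta}X_\iota]\le C_\delta y_\iota$ for all $\iota$.

The following geometric property is proved in Appendix B.

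**Lemma 3.1 (Nondegeneracy of the state).** *Almost surely, for each $t<T$, either $v_t$ is constant or $\phi_t$ is a $C^1$ immersion of $\mathbb T^d$.*

## 4 Discrete Framework

### 4.1 Discretization Error

**Theorem 4.1 (Spectrum of the hidden layers).** *For $0\le t\le T$,*
$$|\widehat v_t(\xi)|^2\preceq\langle\xi\rangle^{-2r}\quad(\xi\in\mathbb Z^d),$$
$$\big|(\widehat{v_t})_N(\xi)-\widehat v_t(\xi)\big|^2\preceq N^{-2r}\quad(N\ge1,\ |\xi|_\infty\le N/2).$$

*Proof (Sketch).* We propagate a bound on the spectra of all the exponentials $e(\lambda\cdot v_t)$. Averaging over the bias writes the power spectrum of a function of $z_t$ as a mixture of those of $e(\mu\cdot z_t)$. Since the state is an immersion, averaging over the read-out spreads each of these over about $|\mu|^d$ frequencies. A ReLU kink contributes mixture weights $|\mu|^{-4}$, hence a term $\int_{|\xi|}^\infty\mu^{-4-d}d\mu\asymp|\xi|^{-d-3}$. The full proof is in Appendices C and D.

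**Theorem 4.2 (Discretization error).** *For FNOs and SS-NOs with the spectral rule,*
$$\|\mathcal E_T\|_N^2\preceq N^{-2r}.$$
*For SS-NOs with the sampled rule, $\|\mathcal E_T\|_N^2\preceq N^{-2\min(r,1)}$.*

In particular, for the spectral rule $N^r\|\mathcal E_T\|_N$ is bounded in probability. Summing over dyadic $N$ and using Fubini's theorem gives a pathwise statement. For Lebesgue-almost every $\theta$, almost every input and every $\varepsilon>0$,
$$\|\mathcal E_T\|_N=O\big(N^{-r}(\log N)^{1/2+\varepsilon}\big)\qquad(N=2^j\to\infty).$$

The exceptional parameters cannot be removed. A network that computes $\mathrm{ReLU}(\cos2\pi x_1)$ and then averages it has error $\asymp N^{-2}$ when $4\mid N$, in every dimension.

### 4.2 Sharpness

A lower bound must exclude networks that discard their errors or have no kink. Layer $t$ is *alive* if, for every $x$, the activation is bi-Lipschitz near $z_{t,i}(x)$ for some $i$. This always holds for LeakyReLU and tanh. For ReLU it means that some neuron is active at each point.

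Neuron $(t,i)$ has an *island* if $z_{t,i}$ is positive somewhere, negative on a whole hyperplane $\{x_1=c\}$, and $C^{1,1}$ near its zero set. The last condition is automatic if $t=0$ and $s>2$.

We call the order $\varrho$ *sharp on an event* if there is no subevent of positive probability on which $N^\varrho\|\mathcal E_T\|_N\to0$ in probability. Events here are determined by $(v_0,\theta)$. Sharpness implies $\limsup_N N^\varrho\|\mathcal E_T\|_N>0$ almost surely on the event.

**Theorem 4.3 (Lower bounds).**

*(a) Use the spectral rule, with $s\le\nu$ and $U\ne0$. The order $r$ is sharp on the event that all layers are alive.*

*(b) Use the spectral rule, with $s>\nu$ and a translation-invariant input law. The order $r$ is sharp on the event that a neuron in some layer $t\le T-2$ has an island and all later layers are alive.*

*(c) Use an SS-NO with the sampled rule, with $r>1$. The order $1$ is sharp on the event that all layers are alive.*

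**Corollary 4.4 (Exact order).** *Let $T\ge3$ and $v_0=Ua$ with $U\ne0$, and let $\theta$ have a positive density. Use the spectral rule. If $\sigma$ is ReLU, a power of ReLU or analytic, then for every $s>0$ and $d\ge1$ the sequence $N^r\|\mathcal E_T\|_N$ is bounded in probability and does not tend to zero in probability.*

The proofs are in Appendix E.

### 4.3 Global ISS under Discretization Errors

Theorem 4.2 also improves the discretization term in the input-to-state stability (ISS) bound of Bendahi et al. (2026).

**Corollary 4.5.** *Let $\sigma$ be $L_\sigma$-Lipschitz. Let $v_T^{N,\delta}$ be the output of the spectral rule on grid data within $\|\cdot\|_N$-distance $\delta$ of $v_0$. Then*
$$\|v_T^{N,\delta}-v_T\|_N\le\delta\prod_{t<T}L_\sigma\big(|W_t|+|C_t|\,\|\kappa_t\|_\infty\big)+X_NN^{-r},\qquad X_N^2\preceq1 .$$

*Proof.* By Cauchy–Schwarz and Parseval, both rules satisfy
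$$\max|\kappa*_Ng|\le\|\kappa\|_\infty\|g\|_N.\tag{2}$$
The product is therefore a Lipschitz constant of the grid network. Apply the triangle inequality and Theorem 4.2. ∎

## 5 Relation to Reported Experiments

We report no new experiments. In their random field experiments, Bendahi et al. (2026) interpolate coarse outputs to a fine grid before comparing them, which adds an interpolation error. For trigonometric interpolation, summing Theorem 4.1 over frequencies bounds that error only by $N^{-\gamma}$. This is consistent with the saturation at $3/2$ that they observe. To see the order $r$, one should compare outputs at the coarse grid points.

## 6 Conclusion

Generic neural operators converge with order $d/2+\min(s,\nu)$ on the ordinary grid. For SS-NOs this order requires the exact multiplier whenever it exceeds one, and that multiplier is available in closed form.

We have not quantified how the constants depend on depth. We do not treat product-form kernels, or axis-by-axis scans whose kernels contain Dirac masses. For LeakyReLU with $3/2<s\le2$ and $U\neq0$, we establish only the upper bound.

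## Appendix A. Conventions

We use four properties of $\preceq$.

- **(R1)** We may take $w\le1$ and absorb any finite random factor that does not depend on the index. Finitely many bounds hold with a common weight. They can then be summed or integrated over the index.
- **(R2)** If events $A_1,A_2,\dots$ cover almost all outcomes and $\mathbf 1_{A_M}X_\iota\preceq y_\iota$ for each $M$, then $X_\iota\preceq y_\iota$. Use the weight $\sum_M2^{-M}w_M\mathbf 1_{A_M}$.
- **(R3)** If $\mathbb E[X_\iota\mid\mathcal G]\preceq y_\iota$, then $X_\iota\preceq y_\iota$. Use $\mathbb E[w\mid\mathcal G]$.
- **(R4)** A bound under $\mathbb P$ persists under any $\mathbb P'\ll\mathbb P$. Use $w/(1+d\mathbb P'/d\mathbb P)$.

Almost sure statements and sharpness also pass from $\mathbb P$ to $\mathbb P'$. We may therefore assume that all scalar parameters are independent standard Gaussians, with absolute values taken for the $\rho_{l,j}$.

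By Kolmogorov's criterion, $a$ is $C^\alpha$ for $\alpha<\min(s,1)$, and hence so is each $v_t$. Likewise $a$ is $C^1$ if $s>1$, and $C^2$ if $s>2$.

If $r>1$, fix $q$ with $\max(r,\frac32)<q<r+\frac12$. If $r\le1$, so that $d=1$ and $s\le\frac12$, put $q=1+s/2$. In both cases $q>1$ and
$$\beta:=q-\tfrac d2\in(\gamma,\gamma+\tfrac12).$$
For $L,R\ge1$ and $\vartheta\in\mathbb R$, define
$$\Phi(L,R)=L^{5/2}R^{-2\gamma}+\min(1,L/R)^{2\beta},\qquad \|g\|_{\vartheta,L}^2=\sum_\eta(1+|\eta|/L)^{2\vartheta}|\widehat g(\eta)|^2 .$$
The function $\Phi$ increases in $L$, decreases in $R$, and changes by a bounded factor when either is doubled.

We treat Fourier coefficients and aliasing errors together. Define the measures
$$\mathcal D_0=dx,\qquad \mathcal D_N=N^{-d}\sum_{x\in\mathbb T^d_N}\delta_x-dx\quad(N\ge1).$$
Their Fourier coefficients are the indicators of $\Gamma_0=\{0\}$ and $\Gamma_N=N\mathbb Z^d\setminus\{0\}$. For continuous $h$, put
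$$\mathcal F_Nh(\xi)=\int h(x)e(-\xi\cdot x)\,d\mathcal D_N,\qquad R_N(\xi)=1+\operatorname{dist}(\xi,\Gamma_N).$$
We abbreviate $R=R_N(\xi)$. Note that $R\lesssim N$ for $N\ge1$.

Finally, let $\Theta_L(\eta)=L^{-d}(1+|\eta|/L)^{-2q}$, so that $\sum_\eta\Theta_L(\eta)\lesssim1$. The *smoothed spectrum* of $h$ is
$$S_{N,L}[h](\xi)=\sum_\eta\Theta_L(\eta-\xi)|\mathcal F_Nh(\eta)|^2=L^{-d}\,\|h\,e(-\xi\cdot x)\mathcal D_N\|_{-q,L}^2.\tag{3}$$
Constants in $\lesssim$ never depend on $N,\xi,\lambda,L$ or $R$.

## Appendix B. Proof of Lemma 3.1

Let $\bar f_j(x_j)$ be the average of $f$ over the other variables. A scalar function $f$ *sees direction $j$* if $\widehat f(\mathbf e_j)\ne0$ (FNO), or if $\bar f_j$ is nonconstant (SS-NO). Call $v_t$ *rich* if each direction is seen by some channel. By (A2), $v_0$ is rich. Constant functions stay constant, so two steps suffice.

**Step 1: if $v_t$ is rich, then almost surely $v_{t+1}$ is rich or zero.**

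Fix a channel $i$ and a direction $j$. There is a scalar parameter $c$ such that $z_{t,i}=g+c\,\psi(x_j)$, where $g$ and $\psi$ do not depend on $c$ and $\psi$ is nonconstant.

- For an FNO, take a suitable entry of $C_t$. Then $\psi$ is a nonzero first harmonic.
- For an SS-NO, take $c=c_{1,j}$. Choose $n\ne0$ with $\widehat v_t(n\mathbf e_j)\ne0$. Then $\widehat\psi(n)$ is analytic in the other parameters. It is not identically zero, because $\int_0^{1/2}e^{-\rho y}e(-ny)\,dy\ne0$ for $\rho>0$. So it is nonzero almost surely.

After a measure-preserving shear of $(c,b_{t,i})$ we may assume $\int\psi=0$. Call $c$ *bad* if $\sigma(g+c\psi)$ is not identically zero and does not see direction $j$. A bad $c$ is a zero of
$$I(c)=\int\sigma(g+c\psi)\,\psi\,dx .$$
By Fubini's theorem it suffices to show that there are countably many bad values.

If $\sigma$ is analytic, so is $I$. Subtracting from $\sigma$ a constant strictly between its two limits does not change $I$. The integrand is then bounded below uniformly in $c\ge0$, and has a positive limit as $c\to\infty$ wherever $\psi\ne0$. By Fatou's lemma $I\not\equiv0$, so its zeros are countable.

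Otherwise $\sigma$ is nondecreasing. If $c_1<c_2$ were both bad, the nonnegative integrand of $I(c_2)-I(c_1)$ would vanish. This is impossible if $\alpha_0>0$. If $\alpha_0=0$, it forces $\sigma(g+c_1\psi)=0$ on $\{\psi\ne0\}$. For an FNO that set is dense. For an SS-NO, the channel is nonnegative, and its $j$-th marginal is constant and vanishes somewhere. In both cases the channel is identically zero, a contradiction.

**Step 2: if $v_t$ is rich, then almost surely $\phi_t$ is a $C^1$ immersion.**

For an FNO the state contains the real and imaginary parts of $\widehat v_t(\mathbf e_j)e(x_j)$ for each $j$, which proves the claim.

For an SS-NO, use the identity
$$\frac d{dx}\int_0^{1/2}g(y)f(x-y)\,dy=g(0)f(x)-g(\tfrac12)f(x-\tfrac12)+\int_0^{1/2}g'(y)f(x-y)\,dy,\tag{4}$$
valid for smooth $g$ and continuous $f$, and its reflection. It shows that $\partial_j\phi_t$ depends only on $x_j$ and inherits the Hölder or Lipschitz regularity of $v_t$.

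Let $\pi=(B_+,B_-,(c_j,\rho_j,\omega_j)_j)$ be the parameters of one pole, with $\rho_j$ allowed to be any real number. For $y=(x,u)\in\mathbb T^d\times\mathbb S^{d-1}$, let $F(y,\pi)$ be the derivative at $x$, in direction $u$, of the sum of the two states of this pole. Choose $\alpha<\min(s,1)$ with $K\alpha>2d-1$. By (4), $F$ is analytic in $\pi$. All its $\pi$-derivatives are $\alpha$-Hölder in $y$, locally uniformly in $\pi$.

We claim that $F(y,\cdot)\not\equiv0$ for every $y$. Pick $j$ with $u_j\ne0$ and a channel whose $j$-th marginal $f$ is nonconstant. Then $f$ is nonconstant on one of the half circles ending at $x_j$, say $[x_j-\frac12,x_j]$. Subtract a constant so that $f(x_j-\frac12)=0$. Keep only this channel, direction and sign, and take $\omega_j=0$. Then (4) equals
$$f(x_j)-\rho\int_0^{1/2}e^{-\rho y'}f(x_j-y')\,dy'.$$
If this vanished for all $\rho$, uniqueness of the Laplace transform would give $f=0$ on the half circle. This proves the claim.

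If $\phi_t$ is not an immersion, some $y$ satisfies $F(y,\pi_l)=0$ for all $l\le K$. By the claim, for each $l$ some $\pi$-derivative $F_l$ of $F$, possibly of order zero, vanishes at $(y,\pi_l)$ while one of its first partial $\pi$-derivatives does not. The exceptional parameters are thus covered by countably many sets
$$\Big\{(\pi_l)_l\in\prod_lQ_l:\ \text{some }y\in V\text{ has }F_l(y,\pi_l)=0\text{ for all }l\Big\}.$$
Here the $Q_l$ are boxes, $V$ is open, and one partial $\pi$-derivative of $F_l$ is bounded away from zero on $V\times Q_l$.

Cover $V$ by $O(\delta^{-(2d-1)})$ balls of radius $\delta$ centered in $V$. At each center $y_0$, the condition $|F_l(y_0,\pi_l)|\lesssim\delta^\alpha$ confines $\pi_l$ to a set of measure $O(\delta^\alpha)$. The displayed set therefore has outer measure $O(\delta^{K\alpha-(2d-1)})$, which tends to zero. ∎

## Appendix C. Estimates on Smoothed Spectra

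**Lemma C.1 (Distant frequencies).** *If $|h|=1$, then*
$$\sum_{|\eta-\xi|\ge R/2}\Theta_L(\eta-\xi)|\mathcal F_Nh(\eta)|^2\lesssim R^{-d}\min(1,L/R)^{2\beta}.$$
*If also $L\ge R$, then $S_{N,L}[h](\xi)\lesssim R^{-d}$.*

*Proof.* For $j\ge0$ we have $\sum_{|\eta-\xi|\le2^jR}|\mathcal F_Nh(\eta)|^2\lesssim2^{jd}$. For $N=0$ this follows from Parseval's identity. For $N\ge1$, use also the discrete identity on each of the $O(2^{jd})$ periods that meet the ball. The sum in the statement is thus at most a constant times
$$L^{-d}\sum_{j\ge0}2^{jd}(1+2^jR/L)^{-2q}.$$
This has the stated size, because $2q=d+2\beta$. The remaining frequencies contribute $O(L^{-d})$. ∎

**Lemma C.2 (Input).** *Over all $N\ge0$, $\xi$, $\lambda$ and $L\ge\langle\lambda\rangle$,*
$$S_{N,L}[e(\lambda\cdot v_0)](\xi)\preceq R^{-d}\Phi(L,R),\qquad|\mathcal F_Nv_0(\xi)|^2\preceq R^{-2r}.$$

*Proof.* Every stationary field $h$ with continuous covariance satisfies
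$$\mathbb E|\mathcal F_Nh(\xi)|^2=\sum_{\zeta\in\Gamma_N}\mathbb E|\widehat h(\xi-\zeta)|^2.\tag{5}$$
We also have
$$\sum_{\zeta\in\Gamma_N}\langle\xi-\zeta\rangle^{-2r}\lesssim R^{-2r}.\tag{6}$$
This is trivial for $N=0$. For $N\ge1$ it holds because $\Gamma_N$ is $N$-separated, $R\lesssim N$ and $2r>d$. The second assertion follows from (5), (6) and the rapid decay of $\widehat m$.

*Reduction.* By Leibniz's rule, multiplication by $e(\lambda\cdot m)$ is bounded for $\|\cdot\|_{n,L}$, uniformly in $L\ge\langle\lambda\rangle$, for each integer $n\ge0$. Interpolation and duality give the same for $\|\cdot\|_{-q,L}$. By (3) and (R1) we may take $m=0$.

Let $h=e(\lambda\cdot Ua)$. It suffices to prove
$$\mathbb E\,S_{0,L}[h](\xi)\lesssim R^{-d}\Phi(L,R),\qquad R=\langle\xi\rangle.\tag{7}$$
Indeed, for general $N$ the case $L\ge R$ is Lemma C.1. For $L\le R\le R'$ we have $\Phi(L,R')\le(R/R')^{2\gamma}\Phi(L,R)$, so the other case follows from (5), (6) and (7). We may assume $R>4$, since $S_{0,L}[h]\le1$.

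*A random walk in frequency.* Put $u=|U^\top\lambda|\lesssim L$. For $\eta\neq0$, put
$$J_\eta=4\pi^2\,\mathbb E|\lambda\cdot U\widehat a(\eta)|^2\asymp u^2|\eta|^{-d-2s}.$$
The covariance of $h$ is $\exp\big(-\sum_\eta J_\eta(1-\cos2\pi\eta\cdot x)\big)$. This is the characteristic function of a compound Poisson variable $X\in\mathbb Z^d$ with jump intensities $J_\eta$. The left side of (7) therefore equals $\mathbb E\,\Theta_L(\xi-X)$.

Call a jump *large* if $|\eta|>\varepsilon R$, where the constant $\varepsilon$ is chosen below. We split the expectation into three parts.

(i) Outcomes with $|X|\le R/2$ contribute $O(R^{-d}\min(1,L/R)^{2\beta})$, because then $|\xi-X|\ge R/4$.

(ii) For outcomes with a large jump, bound the indicator by the number of large jumps. The Poisson size-bias identity bounds their contribution by
$$\sum_{|\eta|>\varepsilon R}J_\eta\,\mathbb E\,\Theta_L(\xi-\eta-X)\lesssim u^2R^{-d-2s}.$$

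(iii) For the other outcomes, write $X=X_1+X_2$, with independent summands of intensities $J_\eta/2$. One summand has no large jump and has norm greater than $R/4$. Let $X'$ be the sum of the small jumps of $X_1$. The contribution is at most
$$2\,\mathbb P(|X'|>R/4)\,\sup_\zeta\mathbb E\,\Theta_L(\zeta-X_2).\tag{8}$$

The first two parts satisfy (7). To bound (8), assume $u>0$ and let $y=R^{-2}\sum_{|\eta|\le\varepsilon R}|\eta|^2J_\eta$. By symmetry of $J$, for $\tau>0$,
$$\log\mathbb E\,e^{\pm\tau X'_j}=\tfrac12\sum_{|\eta|\le\varepsilon R}J_\eta(\cosh\tau\eta_j-1)\le\varepsilon^{-2}y\,e^{\tau\varepsilon R}.$$
If $0<y<1$, take $e^{\tau\varepsilon R}=1/y$. Markov's inequality then gives, for every $y$,
$$\mathbb P(|X'|>R/4)\lesssim\min(1,y)^{n},\qquad n=\frac1{4\varepsilon\sqrt d}.$$
Choose $\varepsilon$ so that $n\ge\max\big(q,\frac d2+\frac54,1+\frac d{2s}\big)$. The supremum in (8) is at most $L^{-d}$.

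- If $s>1$, then $y\lesssim L^2R^{-2}$. So (8) is $\lesssim L^{-d}\min(1,L/R)^{2q}\le R^{-d}\min(1,L/R)^{2\beta}$.
- If $s=1$, then $y\lesssim L^2R^{-2}\log R$. So (8) is $\lesssim L^{-d}y^{d/2+5/4}\lesssim L^{5/2}R^{-d-2}$.
- If $s<1$, then $y\lesssim u^2R^{-2s}$. By Fourier inversion, the supremum is also at most a constant times
$$\sup_\zeta\mathbb P(X_2=\zeta)\le\int_{[-1/2,1/2]^d}e^{-cu^2|x|^{2s}}dx\lesssim u^{-d/s}.$$
So (8) is $\lesssim u^{-d/s}y^{1+d/(2s)}\lesssim u^2R^{-d-2s}$.

In each case (7) follows. ∎

Call a $C^1$ map $\phi:\mathbb T^d\to\mathbb R^n$ *$M$-regular* if:

- $|\phi|\le M$;
- multiplication by each $\partial_j\phi_i$ has norm at most $M$ on $L^2$ and on $H^{q-1}$;
- the preimage of every ball of radius $\delta>0$ has measure at most $M\delta^d$.

**Lemma C.3 (Averaging over the read-out).** *Let $\phi$ be $M$-regular, $\ell\ge0$ and $L=\langle\ell\rangle$. Every finite complex measure $\mathfrak m$ on $\mathbb T^d$ satisfies*
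$$\int_{|p|\le M}\Big|\int e(\ell p\cdot\phi)\,d\mathfrak m\Big|^2dp\lesssim_M L^{-d}\|\mathfrak m\|_{-q,L}^2 .$$

*Proof.* For $\psi\in L^2(\mathbb R^n)$ supported in $\{|p|\le M\}$, let $\mathcal T\psi=\check\psi(\ell\phi)$, where $\check\psi$ is the inverse Fourier transform. Let $A_\vartheta$ be the best constant in
$$\|\mathcal T\psi\|_{\vartheta,L}\le A_\vartheta L^{-d/2}\|\psi\|_2.$$
By duality it suffices to show $A_q\lesssim1$.

Write $\check\psi=\check\psi*\chi$ for a fixed Schwartz function $\chi$. Then $|\check\psi|^2\lesssim|\check\psi|^2*|\chi|$. Summing the preimage bound over dyadic shells gives
$$\int|\chi(\ell\phi(x)-y)|\,dx\lesssim\min(1,\ell^{-d})$$
for every $y$. With Plancherel's theorem this gives $A_0\lesssim1$.

For $0\le\vartheta\le q-1$, interpolation shows that $\partial_j\phi_i$ is a bounded multiplier on $H^\vartheta$. It is then bounded for $\|\cdot\|_{\vartheta,L}\asymp\|\cdot\|_{L^2}+L^{-\vartheta}\|\cdot\|_{H^\vartheta}$, uniformly in $L$. Now
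$$\partial_j\mathcal T\psi=2\pi i\ell\sum_{i'}(\partial_j\phi_{i'})\,\mathcal T(p_{i'}\psi),\qquad\|g\|_{\vartheta+1,L}\lesssim\|g\|_{\vartheta,L}+L^{-1}\|\nabla g\|_{\vartheta,L}.$$
Hence $A_{\vartheta+1}\lesssim A_\vartheta$. Since $A_\vartheta$ is nondecreasing in $\vartheta$, finitely many steps give $A_q\lesssim1$. ∎

**Lemma C.4 (The activation preserves $\Phi$).** *Fix $\chi\in C_c^\infty(\mathbb R)$. For $G(z)=e(\lambda\cdot\sigma(z))\prod_i\chi(z_i)$ and $R\ge1$,*
$$\int|\widehat G(\mu)|^2\,\Phi(\langle\mu\rangle,R)\,d\mu\lesssim\Phi(\langle\lambda\rangle,R).$$
*For $G(z)=\sigma(z_j)\prod_i\chi(z_i)$, the integral is $O(R^{-2\gamma})$.*

*Proof.* Put $L=\langle\lambda\rangle$ in the first case and $L=1$ in the second, and note that $\Phi(1,R)\le2R^{-2\gamma}$. The function $G$ is a tensor product of factors bounded in $L^2$, and $\Phi(\langle\mu\rangle,R)\lesssim\sum_i\Phi(\langle\mu_i\rangle,R)$. So we may work in one variable. If $\sigma$ is analytic, fix an integer $k\ge\max(1,s)$. In all cases $\gamma\le k+\frac12$ and $\beta\le k+1$.

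We have $G^{(k+1)}=g+\Delta\,\delta_0$, with $\|g\|_2\lesssim L^{k+1}$ and $|\Delta|\lesssim L$. The bound on $\Delta$ holds because the only discontinuous term of $G^{(k)}$ is the one containing $\sigma^{(k)}$. Thus
$$|\widehat G(\mu)|^2\lesssim|\mu|^{-2k-2}\big(|\widehat g(\mu)|^2+L^2\big).$$

The range $|\mu|\le L$ contributes $O(\Phi(L,R))$ by Plancherel's theorem. On $|\mu|>L$ the term containing $\widehat g$ also contributes $O(\Phi(L,R))$, because $u^{-2k-2}\Phi(u,R)$ decreases in $u$. The last term is at most a constant times
$$L^2R^{-2\gamma}\int_1^\infty u^{5/2-4}\,du+L^2\int_0^\infty u^{-2\gamma-1}\min(1,u/R)^{2\beta}\,du\lesssim L^2R^{-2\gamma},$$
where we used $\beta>\gamma$. ∎

## Appendix D. Proof of the Discretization Error Bounds

### D.1 Proof of Theorem 4.1

We prove by induction on $t$ that, over all $N\ge0$, $\xi$, $\lambda$ and $L\ge\langle\lambda\rangle$,
$$S_{N,L}[e(\lambda\cdot v_t)](\xi)\preceq R^{-d}\Phi(L,R),\tag{9}$$
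$$|\mathcal F_Nv_t(\xi)|^2\preceq R^{-2r}.\tag{10}$$
The theorem follows from (10), since $R_0(\xi)=\langle\xi\rangle$, and $R_N(\xi)\ge N/2$ when $|\xi|_\infty\le N/2$. Lemma C.2 is the case $t=0$. Assume both bounds at layer $t$.

**Step 1: the state is regular.** We claim that, almost surely, either $v_t$ is constant or $\phi_t$ is $M$-regular for some $M$.

A $C^1$ immersion of the torus is bi-Lipschitz on each of finitely many patches. Lemma 3.1 therefore gives the preimage bound. For an FNO the state is smooth, which gives the multiplier bound.

For an SS-NO, $\partial_j\phi_t$ is a continuous function of $x_j$ alone. Since $\|g\|_{H^\vartheta}\asymp\sum_i\|\langle D_i\rangle^\vartheta g\|_2$, it suffices to check that it multiplies $H^{q-1}(\mathbb T)$.

- If $r>1$, then (1) and (10) give $\partial_j\phi_t\in H^{q-1}(\mathbb T)$ almost surely, because $q-1<r-\frac12$. This space is an algebra, because $q-1>\frac12$.
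- If $r\le1$, then (4) gives $\partial_j\phi_t\in C^\alpha$ for some $\alpha>s/2=q-1$. Such functions multiply $H^{q-1}$, as the difference-quotient form of the norm shows.

**Step 2: averaging over one layer.** Let $\mathcal G$ be generated by the input, the earlier layers and $\kappa_t$. For an integer $M\ge1$, let $A_M$ be the event that $\phi_t$ is $M$-regular and $\|v_t\|_\infty,|W_t|,|C_t|,|b_t|\le M$.

Take $G$ as in Lemma C.4, with $\chi=1$ on $[-3M^2,3M^2]$. On $A_M$, the function $G(z_t)$ equals $e(\lambda\cdot v_{t+1})$ or a channel of $v_{t+1}$.

For continuous $f$, Plancherel's theorem in $b$ gives
$$\int|\mathcal F_N[G(f+b)](\xi)|^2\,db=\int|\widehat G(\mu)|^2\,|\mathcal F_N[e(\mu\cdot f)](\xi)|^2\,d\mu .$$
Apply this to $f=W_tv_t+C_t\phi_t$, using that $b_t$ has a bounded density. For fixed $\mu\neq0$ we have $C_t^\top\mu=|\mu|p$, where $p$ is standard Gaussian and $|p|\le|C_t|$. Apply Lemma C.3 with $\ell=|\mu|$ and
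$$\mathfrak m=e(W_t^\top\mu\cdot v_t-\xi\cdot x)\,\mathcal D_N.$$
By (3) and the inequality $S_{N,L}\le M^dS_{N,ML}$, we obtain
$$\mathbb E\big[\mathbf 1_{A_M}|\mathcal F_N[G(z_t)](\xi)|^2\mid\mathcal G\big]\lesssim_M\int_{|W|\le M}\int|\widehat G(\mu)|^2\,S_{N,M\langle\mu\rangle}[e(W^\top\mu\cdot v_t)](\xi)\,d\mu\,dW .$$
By (9) and Tonelli's theorem, the right side is
$$\preceq R^{-d}\int|\widehat G(\mu)|^2\Phi(\langle\mu\rangle,R)\,d\mu.$$
Lemma C.4 and (R3) now give, on $A_M$,
$$|\mathcal F_N[e(\lambda\cdot v_{t+1})](\xi)|^2\preceq R^{-d}\Phi(\langle\lambda\rangle,R),\qquad|\mathcal F_Nv_{t+1}(\xi)|^2\preceq R^{-2r}.\tag{11}$$

If $v_t$ is constant, so is $v_{t+1}$. Both left sides then vanish unless $\xi\in\Gamma_N$, where $R=1$, so (11) holds on that event too. By Step 1 and (R2), it holds without restriction.

**Step 3: closing the induction.** The second bound in (11) is (10) at layer $t+1$. For (9), split the sum in (3) at $|\eta-\xi|=R/2$. The near frequencies have $R_N(\eta)\ge R/2$, so (11) bounds their contribution by $R^{-d}\Phi(L,R)$. Lemma C.1 bounds the rest. ∎

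### D.2 Proof of Theorem 4.2

Define the consistency error and the state error on the grid by
$$\tau_t=\kappa_t*_Nv_t-\phi_t,\qquad D_t=\kappa_t*_Nv_t^N-\phi_t=\kappa_t*_N\mathcal E_t+\tau_t .\tag{12}$$
The error in the pre-activation is $W_t\mathcal E_t+C_tD_t$. By (2), the grid network is bounded uniformly in $N$. Since $\sigma$ is locally Lipschitz, there is a finite random $Z$, not depending on $N$, with
$$|\mathcal E_{t+1}(x)|\le Z\big(|\mathcal E_t(x)|+\|\mathcal E_t\|_N+|\tau_t(x)|\big).\tag{13}$$
As $\mathcal E_0=0$, it suffices to bound $\|\tau_t\|_N$.

For the spectral rule,
$$\tau_t(x)=\sum_{|\xi|_\infty<N/2}\widehat\kappa_t(\xi)\mathcal F_Nv_t(\xi)e(\xi\cdot x)-\sum_{|\xi|_\infty\ge N/2}\widehat\kappa_t(\xi)\widehat v_t(\xi)e(\xi\cdot x).\tag{14}$$
By Parseval's identity, (1) and (10), the first sum has squared norm $\preceq N^{-2r}$. By Minkowski's inequality in $L^2(w\,d\mathbb P)$, the squared supremum of the second is
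$$\preceq\Big(\sum_{n\ge N/2}n^{-1-r}\Big)^2\lesssim N^{-2r}.$$
This proves the first claim.

For the sampled rule, let $g$ have bounded variation on $\mathbb T$ and let $|n|\le N/2$. The step function equal to $g(x)$ on the cell centered at each grid point $x$ is within $O(1/N)$ of $g$ in $L^1$. Its $n$-th Fourier coefficient is $\widehat g_N(n)\sin(\pi n/N)/(\pi n/N)$. Since $\widehat g(n)=O(\langle n\rangle^{-1})$, it follows that
$$\widehat g_N(n)-\widehat g(n)=O(1/N)$$
uniformly in $n$. The multipliers of the two rules thus differ by $O(1/N)$, on $O(N)$ frequencies. This changes $\tau_t$ by $O(1/N)$ in $\|\cdot\|_N$, which proves the second claim. ∎

The same estimates give $\max|\tau_t|^2\preceq N^{-2r}\log^2(2N)$ for the spectral rule. The sampled rule adds $O(N^{-1/2})$ to $\max|\tau_t|$. By (12) and (13), both rules therefore satisfy
$$\max|\mathcal E_t|+\max|D_t|\to0\quad\text{in probability}.\tag{15}$$

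## Appendix E. Proof of the Lower Bounds

Write $X_N=o_A(\epsilon_N)$ if $\mathbf 1_AX_N/\epsilon_N\to0$ in probability.

**Lemma E.1 (Errors do not cancel).** *If layer $t$ is alive on $A$ and $\|\mathcal E_{t+1}\|_N=o_A(\epsilon_N)$, then $\|\mathcal E_t\|_N+\|\tau_t\|_N=o_A(\epsilon_N)$.*

*Proof.* By compactness, each outcome in $A$ admits a partition of the torus into dyadic cubes $Q$, neurons $i(Q)$ and a rational $c>0$ such that
$$|\sigma(z_{t,i(Q)}(x)+h)-\sigma(z_{t,i(Q)}(x))|\ge c|h|\qquad(x\in Q,\ |h|\le c).$$
There are countably many such choices, so we may assume that one of them works throughout $A$.

Let $Y=(\mathcal E_t,D_t)$, and let $u$ be row $i(Q)$ of $(W_t,C_t)$. The pre-activation error of this neuron is $u\cdot Y$. By (15), $\|\mathbf 1_Q\,u\cdot Y\|_N=o_A(\epsilon_N)$.

The vector $u$ is standard Gaussian and independent of $Y$. Projecting it on a top eigenvector of the Gram matrix of $\mathbf 1_QY$ gives, uniformly in $N$,
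$$\mathbb P\big(\|\mathbf 1_Q\,u\cdot Y\|_N<\delta\|\mathbf 1_QY\|_N\big)\lesssim\delta .$$
Since $\delta$ is arbitrary, $\|\mathbf 1_QY\|_N=o_A(\epsilon_N)$. Sum over $Q$ and use (12) and (2). ∎

### E.1 Proof of Theorem 4.3

In each part, suppose that sharpness fails on a subevent $A$ of positive probability. For the spectral rule, (14) shows that the grid mean of $\tau_t$ is
$$\widehat\kappa_t(0)\mathcal F_Nv_t(0)-\sum_{\zeta\in\Gamma_N}\widehat\kappa_t(\zeta)\widehat v_t(\zeta).\tag{16}$$
By (1) and (10), the square of the last sum is $\preceq N^{-2r-2}$. Also, for any fixed vector $y\ne0$, we have $\widehat\kappa_t(0)y\ne0$ almost surely in both architectures.

**Part (a).** Iterating Lemma E.1 gives $\|\tau_0\|_N=o_A(N^{-r})$. By (16) and the smoothness of $m$,
$$\widehat\kappa_0(0)U\mathcal F_Na(0)=o_A(N^{-r}).$$
By (5), the components of $\mathcal F_Na(0)$ are independent Gaussians of variance $\asymp N^{-d-2s}=N^{-2r}$. They are independent of the almost surely nonzero matrix $\widehat\kappa_0(0)U$. Gaussian anticoncentration forces $\mathbb P(A)=0$.

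**Part (c).** Lemma E.1 gives $\|\tau_0\|_N=o_A(1/N)$. For odd $N$ and smooth $g$, the midpoint rule gives
$$\frac1N\sum_{0\le n<N/2}g(n/N)=\int_0^{1/2}g+\frac{g(0)}{2N}+O(N^{-2}).$$
The consistency error of the spectral rule is $o(1/N)$ in probability, because $r>1$. So along odd $N$, the $(1,+)$ component of $N(\widehat{\tau_0})_N(\mathbf e_1)$ tends in probability to
$$\tfrac12c_{1,1}B_{1,+}^\top\widehat v_0(\mathbf e_1).$$
This limit is almost surely nonzero, a contradiction.

**Part (b).** Here $r=k+(d+1)/2$. We may assume that a fixed neuron $(t,i)$ has an island on $A$, with all later layers alive. Put $g=\widehat\kappa_{t+1}(0)v_{t+1}$. Lemma E.1 and (16) give $\mathcal F_Ng(0)=o_A(N^{-r})$.

*Step 1: isolating one alias.* The function
$$Z_N(y)=N^r\mathcal F_N[g(\cdot+y)](0)$$
is $N^{-1}\mathbb Z^d$-periodic. Its Fourier coefficients are $N^r\widehat g(\zeta)$ for $\zeta\in\Gamma_N$, and zero elsewhere. By Theorem 4.1, $\|Z_N\|_2$ is bounded in probability.

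Let $Y$ be the random set of $y\in\mathbb T^d$ with $(v_0(\cdot+y),\theta)\in A$, and put $u_N=\min(1,|Z_N|)$. Translation invariance gives
$$\mathbb E|Y|=\mathbb P(A)>0,\qquad\mathbb E\int_Yu_N=\mathbb E[\mathbf 1_Au_N(0)]\to0 .$$
By periodicity, $\int_Yu_N-|Y|\int u_N\to0$; to see this, approximate $\mathbf 1_Y$ in $L^1$ by a continuous function. Hence $\int u_N\to0$ in probability on $A'=\{|Y|>0\}$. Since
$$\|Z_N\|_1\le\int u_N+\Big(\int u_N\Big)^{1/2}\|Z_N\|_2,$$
we obtain $\widehat g(N\mathbf e_1)=o_{A'}(N^{-r})$. The neuron still has an island on $A'$, since that property is translation invariant.

Theorem 4.1 bounds $N^r\widehat g(N\mathbf e_1)$ in $L^2(w\,d\mathbb P)$. By uniform integrability,
$$\mathbb E[w\mathbf 1_{A'}|\widehat g(N\mathbf e_1)|]=o(N^{-r}).$$
Fix an integer $n>r$ and define the seminorm
$$V_\delta(g)=\delta^{1-r}\sum_{N\ge1}\min(1,N\delta)^n|\widehat g(N\mathbf e_1)| .$$
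As $r>1$, we get $\mathbb E[w\mathbf 1_{A'}V_\delta(g)]\to0$ when $\delta\to0$. Along a deterministic sequence $\delta_j\to0$, therefore, $V_{\delta_j}(g)\to0$ almost surely on $A'$.

*Step 2: comparing two biases.* Write $z_{t,i}=f+b$, where $b=b_{t,i}$. By Fubini's theorem we can freeze all other variables so that, for $b$ in a set $\mathcal B$ of positive measure, the neuron has an island and $V_{\delta_j}(g)\to0$. We can also arrange that $\widehat\kappa_{t+1}(0)\mathbf e_i\ne0$.

The seminorm ignores constants. Subtracting the functions $g$ for two biases $b'<b$ in $\mathcal B$ thus gives
$$V_{\delta_j}(G)\to0,\qquad G=(f+b)_+^k-(f+b')_+^k.\tag{17}$$

After shrinking $\mathcal B$, one hyperplane $\{x_1=c\}$ serves for all its elements. The function
$$x^*(b)=\inf\{x_1>c:\ \max_{x'}f(x_1,x')+b>0\}$$
is monotone, so it has a finite derivative almost everywhere. Choose $b'<b$ in $\mathcal B$ such that it has one at $b$.

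Write $x^*=x^*(b)$, and let $y=(x^*,y')$ maximize $f$ on $\{x_1=x^*\}$. Then $f(y)+b=0$, so $f$ is $C^{1,1}$ near $y$. Moreover $\nabla_{x'}f(y)=0$ and $\partial_1f(y)\ge0$. If $\partial_1f(y)=0$, Taylor's formula would give $x^*(b+C\delta^2)\le x^*-\delta$ for small $\delta$, contradicting differentiability. So $\partial_1f(y)>0$.

*Step 3: the singularity.* The marginal $\bar G_1$ vanishes on $[c,x^*]$. For small $\delta>0$, consider the hyperplane $\{x_1=x^*+\delta\}$. There $f+b'<0$, while $f+b\gtrsim\delta$ on a ball of radius $\asymp\sqrt\delta$ around $y'$. Thus
$$\bar G_1(x^*+\delta)\gtrsim\delta^{k+(d-1)/2}=\delta^{r-1}.$$

The left side equals the $n$-th forward difference of $\bar G_1$, with step $\delta$, at $x^*-(n-1)\delta$, because all other terms of that difference vanish. Expanding the difference in Fourier series bounds it by a constant times $\delta^{r-1}V_\delta(G)$. Hence $V_\delta(G)\gtrsim1$ for all small $\delta$, contradicting (17). ∎

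### E.2 Proof of Corollary 4.4

By Theorems 4.2 and 4.3, it suffices to show that the event in (a) or (b) has positive probability. The $z_t$ depend continuously on $\theta$ in the uniform norm. For almost every input, we exhibit a parameter all of whose small perturbations lie in the event.

If $s\le\nu$, make every $z_{t,i}$ a constant near which $\sigma$ is bi-Lipschitz. All layers are then alive.

If $s>\nu$, then $\sigma(u)=u_+^k$. Both architectures contain the kernels $\cos(2\pi y_1)\,CB^\top$; for an SS-NO, take $\rho=0$ and $\omega=2\pi$. Since $\widehat v_0(\mathbf e_1)\ne0$, we can take all $W_t=0$ and arrange, for some $c$ and all $i$,
$$z_{0,i}=\cos2\pi(x_1-c)-\tfrac12,\qquad z_{1,i}=-\cos2\pi(x_1-c)-\tfrac12,\qquad z_{t,i}=1\quad(t\ge2).$$

For nearby parameters, the layers $t\ge2$ are alive, and $z_{1,i}$ has the signs required of an island. Its zero set lies in an open set on which $v_1=0$, and there $z_1=C_1\phi_1+b_1$. For an FNO, $\phi_1$ is smooth. For an SS-NO it is $C^{1,1}$ by (4), because $s>1$ makes $v_1$ Lipschitz. So neuron $(1,i)$ has an island, and Theorem 4.3(b) applies. ∎
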